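# Almost Every Deep Network Has a Regular Information Matrix Unless Its Analytic Activation Is a Polynomial Plus an Exponential

Claude

*Autonomous unpublished manuscript*

**Abstract** – We determine all real analytic activation functions on $\mathbf R$ for which fully connected networks with biases, of every depth and all widths, have a positive definite Fisher information matrix at almost every parameter. They are exactly the functions that are not of the form $p(t)+ae^{\lambda t}$ with $p$ a polynomial. The same condition governs global identifiability. When it holds and the input and hidden layers have at least two units each, the input-output map of almost every network determines its parameter, within the architecture, up to permutations of units and a countable group of affine symmetries of the activation. Nothing is assumed about the growth, limits or complex singularities of the activation.

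**Keywords** – Deep network, Information matrix, Activation function, Identifiability, Minimality, Linear disjointness.

## 1 INTRODUCTION

The classical asymptotic theory of estimation needs two properties of a model. Its Fisher information matrix should be regular, and its parameter should be identifiable. For sigmoidal networks with one hidden layer, Sussmann (1992) proved that a minimal network is identifiable up to permutations and signs, and Fukumizu (1996) proved that the information matrix is regular exactly at the minimal networks. Fukumizu also found a minimal network with a singular matrix for the activation $t+e^{-t^2}$, and asked for the regularity conditions of general feed-forward networks and activations.

Later results for deep networks treat particular classes of activations. For tanh, Fefferman (1994) proved generic identifiability, and Vlačić and Bölcskei (2021) greatly weakened his assumptions. Grohs and Trödler (2026) extended Fukumizu's theorem to tanh networks of any depth. These proofs follow the poles of tanh. Other work concerns specially constructed analytic activations (Vlačić & Bölcskei, 2022; Zhang, 2024), sufficiently general polynomials (Kohn et al., 2026), and ReLU (Grillo & Montúfar, 2026).

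Fukumizu's example shows that regularity at *every* minimal network is a delicate property. We ask instead which activations give regularity and identifiability at *almost every* parameter, and we answer this for all analytic activations and all depths. The only obstruction is already visible in a single unit: shifting its bias can agree, up to a polynomial, with rescaling its output.

An arbitrary analytic function has no poles to follow, so we use magnification instead. A unit with large incoming weights sees the functions computed below it as polynomials. Hence a generic unit satisfies no algebraic relation with the units below or beside it, apart from those forced by differential equations of the activation.

To pass from regularity to identifiability, we study the straight lines contained in the model. This step is inspired by the tangential methods for secant varieties (Chiantini & Ciliberto, 2002), and our use of derivations is in the spirit of Ax (1971).

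Section 2 gives the definitions. Section 3 states the main theorem, its consequences and an example. Section 4 contains the proofs, and Section 5 discusses what remains open.

## 2 DEFINITIONS AND PRELIMINARIES

### 2.1 Definition of Neural Networks

Throughout, $\rho:\mathbf R\to\mathbf R$ is real analytic.

**Definition 1** An *architecture* is a sequence $(n_0,\dots,n_{D+1})$ of positive integers, with $L=n_0$ inputs, $M=n_{D+1}$ outputs and $D$ hidden layers. The *network* with parameter $\theta=(W^l,b^l)_{l=1}^{D+1}\in\mathbf R^P$ is
$$h^0=x,\qquad z^l=W^lh^{l-1}+b^l,\qquad h^l=\rho(z^l),\qquad f(x;\theta)=z^{D+1},\tag{1}$$
where $\rho$ acts componentwise. The architecture is *thick* if $n_0,\dots,n_D\ge2$.

We name a unit by its pre-activation $z$, regarded as a function of $x$. Let $T(z)$ be the real span of the functions $\partial z/\partial\theta_a$. This space contains $1$ and $z$. It is unchanged when the incoming weights and bias are altered so that $z$ becomes $uz+b$ with $u\ne0$.

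**Definition 2** We call $\rho$ *exceptional* if $\rho(t)=p(t)+ae^{\lambda t}$ for a polynomial $p$ and real numbers $a,\lambda$. The case $a=0$ is included.

**Lemma 1** *If $\alpha\rho+(\beta+\gamma t)\rho'$ is a polynomial for some real $(\alpha,\beta,\gamma)\neq0$, then $\rho$ is exceptional.*

**[Proof]** If $\gamma=0$, solve the equation with constant coefficients. If $\gamma\ne0$, the Taylor coefficients of $\rho$ at $-\beta/\gamma$ satisfy $(\alpha+\gamma n)\rho_n=0$ for large $n$, so $\rho$ is a polynomial. **Q.E.D.**

### 2.2 Fisher Information Matrix

Let the output be observed with Gaussian noise of positive definite covariance $V$. For an input distribution $q$, the information matrix is
$$I_{ab}(\theta)=\int\Big(\frac{\partial f}{\partial\theta_a}\Big)^TV^{-1}\frac{\partial f}{\partial\theta_b}\,q(dx).\tag{2}$$
We assume that these integrals are finite and that the support of $q$ has an interior point. As in Fukumizu (1996, Lemma 2), and by analyticity in $x$, the matrix is positive definite if and only if the $P$ functions $\partial f/\partial\theta_a$ are linearly independent. We then call $\theta$ *regular*.

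### 2.3 Functionally Equivalent Networks

A *symmetry* of $\rho$ is an identity
$$\rho(\mu t+\nu)=\alpha\rho(t)+\gamma,\qquad \mu\alpha\ne0.\tag{3}$$
It allows us to replace a hidden unit $z$ by $\mu z+\nu$ and to compensate in the next layer. Two parameters are *equivalent* if they are related by such replacements and by permutations within hidden layers. Equivalent parameters have the same input-output map.

The symmetries form a closed subgroup of the product of two affine groups. If $\rho$ is not exceptional, its Lie algebra is zero by Lemma 1. The group is then discrete, and every equivalence class is countable.

## 3 MAIN THEOREM

**Theorem 1** *For a real analytic function $\rho:\mathbf R\to\mathbf R$, the following are equivalent.*

- (A) *$\rho$ is not exceptional.*
- (B) *For every architecture, $I(\theta)$ is positive definite for almost every $\theta$.*
- (C) *For every thick architecture and almost every $\theta$, the set of parameters of that architecture with the same input-output map as $\theta$ is countable and is exactly the equivalence class of $\theta$.*

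*If $\rho=p+ae^{\lambda t}$ with $\deg p\le d$, then $I(\theta)$ is singular at every $\theta$ whenever $D\ge1$ and $n_1>n_2\binom{L+d}{d}$.*

Condition (A) holds for the logistic function, softplus, SiLU, GELU, Mish, erf, arctan, the Gaussian, the sine and $\sqrt{1+t^2}$. It also holds for non-polynomial rational functions without real poles, and for Fukumizu's $t+e^{-t^2}$. Statement (B) allows bottlenecks of any size. In (C), the competing parameter is arbitrary and need not be generic.

**Corollary 1** *Let $\rho$ be analytic and not exceptional, and fix any architecture.*

1. *For almost every $\theta$, no network with activation $\rho$ and fewer parameters, of any depth, has the same input-output map.*
2. *Let $M=1$. For almost every $(x_1,\dots,x_N,\theta)$, the matrix $(\partial f(x_i;\theta)/\partial\theta_a)$ has rank $\min(N,P)$. If $N\le P$, the architecture with all hidden widths doubled fits arbitrary targets at almost every $N$-tuple of inputs.*
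3. *A $C^1$ function on $\mathbf R^P$ that is conserved by the gradient flow of the squared error for every data set is constant.*

**[Proof]** Near a regular parameter, some $P$ point evaluations of the outputs form a coordinate system. In these coordinates, each of the countably many smaller architectures occupies a null set. This proves (1).

The same evaluations give a nonzero analytic minor, which proves the rank statement in (2). If $N\le P$, the attainable output vectors therefore contain a ball. The doubled architecture realizes every multiple of a difference of two such vectors.

In (3), the gradient of the conserved function is orthogonal to all $\nabla_\theta f^i(x;\theta)$, so it vanishes at every regular $\theta$. **Q.E.D.**

The passage from rank to interpolation follows Madden and Thrampoulidis (2024), who treat one hidden layer. Conserved functions of the kind in (3) were studied by Marcotte et al. (2023).

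### Example

Thickness cannot simply be omitted from (C). Let $\rho(t)=1/(1+t^2)$, whose only symmetries are $t\mapsto\pm t$. Consider two hidden layers of one unit each:
$$f=c\rho(z)+d,\qquad z=w\rho(y)+\beta,\qquad y=u\cdot x+b,$$
with $w,\beta>0$. Then $\rho(z)=1-\rho(1/z)$ and
$$\frac1z=\frac1\beta-\frac{w}{\beta(w+\beta)}\,\rho\Big(y\sqrt{\tfrac{\beta}{w+\beta}}\Big).\tag{4}$$
Thus every network in an open set has a second, inequivalent parameter, although almost all of these networks are regular.

## 4 MATHEMATICAL PROOFS

We first recall standard facts from algebra (Lang, 2002, Chapter VIII) and complex algebraic geometry (Harris, 1992; Shafarevich, 2013).

**Proposition 1** *In characteristic zero, an element of a field extension of $k$ is algebraic over $k$ if and only if every derivation over $k$ annihilates it. If $K$ and $K'$ are linearly disjoint over $k$, every derivation of $K$ over $k$ extends to a derivation of $KK'$ over $K'$.*

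**Proposition 2**

1. *If $A,B$ are coprime forms of the same positive degree, then $A-\tau B$ is squarefree for all but finitely many $\tau$.*
2. *Let $1,h_1,\dots,h_n$ be linearly independent regular functions on a smooth irreducible affine variety $X$. For $(w,\tau)$ in a nonempty Zariski open set, the hypersurface $w\cdot h=\tau$ is reduced, and its image under $h$ spans the corresponding affine hyperplane.*
3. *A finite extension of the function field of such an $X$ is ramified over only finitely many prime divisors of $X$.*
4. *A general linear form maps a closed irreducible subvariety of $\mathbf C^n$ of positive dimension onto $\mathbf C$.*

We repeatedly use the following observation. If finitely many functions depend analytically on a parameter in $\mathbf R^m$ and are linearly independent for one value, then they are independent for almost every value. Indeed, some determinant of point evaluations is a nonzero analytic function of the parameter.

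**Lemma 2** *Let $E$ be a finite-dimensional space of analytic functions on $\mathbf R^L$ containing $1$ and a nonconstant function $g$. Let $v_1,\dots,v_m$ be linearly independent analytic functions on $\mathbf R^L$, and let $F_1,\dots,F_k$ be quotients of analytic functions on $\mathbf R$.*

1. *If the $F_j$ are linearly independent over $\mathbf R(t)$, the products $v_iF_j(z)$ are linearly independent for almost every $z\in E$.*
2. *If no nontrivial real combination of the $F_j$ is a polynomial, then $v_1,\dots,v_m,F_1(z),\dots,F_k(z)$ are linearly independent for almost every $z\in E$.*

**[Proof]** After clearing denominators, we see that it suffices to find one such $z$. By interpolation, choose a polynomial curve in $\mathbf R^L$ on which the $v_i$ remain independent and $g$ is nonconstant. Near a suitable point $x_0$ of the curve, $y=g-g(x_0)$ is a coordinate. After a change of basis, $v_i=y^{k_i}(1+O(y))$ with distinct $k_i$.

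Put $z=uy$ and use $t=uy$ as the variable. As $u\to\infty$,
$$u^{k_i}v_i(t/u)\longrightarrow t^{k_i}\tag{5}$$
locally uniformly, while $F_j(z)=F_j(t)$ does not change. In both cases the limiting family is independent by hypothesis. Hence so is the family for large $u$. **Q.E.D.**

Unless stated otherwise, $\rho$ is from now on not exceptional. Let $\mathcal A=\mathbf R(t,\rho,\rho',\dots)$. If $\rho$ is not rational and $1,\rho,\rho'$ are dependent over $\mathbf R(t)$, there is a unique equation
$$\rho'=r_1\rho+r_0,\qquad r_0,r_1\in\mathbf R(t).\tag{6}$$
Let $\mathcal F$ be the real algebra generated by $t$, all $\rho^{(j)}$ with $j\ge0$, and $1/\rho'$. We also adjoin $1/r_1$ when (6) holds with $r_1\ne0$.

Let $K^l$ be the field generated over $\mathbf R$ by $x$ and all $\rho^{(j)}(y)$, where $y$ runs over the units of layers $1,\dots,l$. Put $K^{-1}=\mathbf R$. For a hidden unit $z$ of layer $l$, let $R_z$ be the real algebra with the same generators except those with $y=z$, and let $K_z$ be its field of fractions.

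The algebra $R_z$ contains $T(z)$ and does not depend on the incoming weights or bias of $z$. Both $R_z$ and $\mathcal F$ have countable dimension. By Lemma 2 and Fubini's theorem, almost every $\theta$ has nonzero weights, nonconstant units, and the following two properties for every hidden unit $z$.

- **(G1)** $K_z$ and $\mathcal A(z)=\{F(z):F\in\mathcal A\}$ are linearly disjoint over $\mathbf R(z)$.
- **(G2)** If $F\in\mathcal F$ and $F(z)\in R_z$, then $F$ is a polynomial.

Fubini's theorem applies because these are countably many rank conditions. We call such a parameter *generic*, and we add to this notion the almost everywhere conclusions proved below.

By (G1), every $\mathbf R(t)$-linear map $\ell:\mathcal A\to\mathbf R(t)$ induces a $K_z$-linear map $\ell_z$ on the $K_z$-span of $\mathcal A(z)$.

**Lemma 3** *In a thick architecture, almost every $\theta$ has the following property. If $z=w\cdot h+b$ is a unit with inputs $h$, then $dh_1\wedge dh_2\not\equiv0$, and every $v\in\operatorname{span}(1,h)$ with $dv\wedge dz\equiv0$ lies in $\operatorname{span}(1,z)$.*

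**[Proof]** We show by induction on the layer that the forms $dh_1\wedge dh_j$, $j\ge2$, are independent. This is clear for $h=x$. For the next layer take $y_1=h_1$ and $y_j=u_jh_2+b_j$. The new forms are
$$u_j\rho'(y_1)\rho'(y_j)\,dh_1\wedge dh_2 .$$
They are independent for suitable $u_j,b_j$ by Lemma 2(2), and hence for almost all weights and biases.

Thus the map $w^*\mapsto d(w^*\cdot h)\wedge dz$ has a one-dimensional kernel when $w$ is the first coordinate vector. The same then holds for almost every $w$. **Q.E.D.**

The next lemma limits the functions of $z$ that can belong to $T(z)$.

**Lemma 4** *Each of the following holds for almost every $\theta$ and every unit $z$.*

1. *Suppose that $\rho$ is not rational and satisfies (6) with $r_1\neq0$. For a fixed polynomial $p$ of degree at least two, $p(z)\notin T(z)$.*
2. *Suppose that $\rho$ is transcendental over $\mathbf R(t)$ and the architecture is thick. Every $v\in T(z)$ that is algebraic over $\mathbf R(z)$ lies in $\operatorname{span}(1,z)$.*
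3. *Suppose that $\rho$ is rational and the architecture is thick. Then $z^2\notin T(z)$.*

**[Proof]** In the first layer, (1) and (3) are clear because $T(z)$ consists of affine functions. In layer $l\ge2$, write $z=\sum_{i=1}^nw_ih_i+b$ with $h_i=\rho(y_i)$. Then
$$T(z)\subset\mathcal T:=\operatorname{span}(1,h)+\sum_i\rho'(y_i)T(y_i),\qquad T(y_i)\subset K^{l-2}.\tag{7}$$

(1) We use induction on $l$. Suppose $p(z)\in T(z)$ on a set of positive measure. Since $T(uz+b)=T(z)$, Fubini's theorem gives a set of positive measure on which $p(uz+b)\in T(z)$ for all $u,b$. Differentiating twice in $u$ at $u=0$ gives $z^2\in T(z)$ there.

Suppose $n\ge2$. Choose $\ell$ with $\ell(1)=0$ and $\ell(\rho)=1$. The map $\ell_{y_1}$ sends $\mathcal T$ into $K^{l-2}$, while
$$\ell_{y_1}(z^2)\equiv2w_1\sum_{j\ge2}w_jh_j\pmod{K^{l-2}}.$$
This contradicts (G1) for $y_2$.

Suppose $n=1$. Then $G(y_1)\in T(y_1)$, where $G=(\rho^2-\beta\rho-\alpha)/\rho'$ for some constants $\alpha,\beta$. By (G2), $G$ is a nonzero polynomial, so
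$$G\rho'=\rho^2-\beta\rho-\alpha.\tag{8}$$

There is at most one equation of this form. Indeed, $\rho'$ is not rational, so subtracting two different ones gives $Y'=rY$, with $Y=\rho+\text{const}$ and $0\ne r\in\mathbf R(t)$. Then (8) says that $Y^2+\text{const}\in\mathbf R(t)Y$. Differentiating this relation shows that $Y$ is rational, which is false.

Thus $G$ does not depend on $\theta$, and the induction hypothesis gives $\deg G\le1$. The Riccati equation (8) then has no singular point off the real axis, so $\rho$ extends meromorphically to $\mathbf C$. But (6) and (8) show that $\rho$ is algebraic. Hence it is rational, a contradiction.

(2) Take a derivation of $\mathcal A$ over $\mathbf R(t)$ that sends $\rho$ to $1$. By (G1) and Proposition 1, it induces derivations $\partial_i$ of $K^{l-1}$ over $K_{y_i}$ with $\partial_ih_i=1$. For $l=1$ use $\partial_i=\partial/\partial x_i$.

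We have $\partial_2\partial_1v=0$, by (7) if $l\ge2$ and trivially if $l=1$. On the finite extension $\mathbf R(z,v)$ of $\mathbf R(z)$, the derivation $\partial_i$ equals $w_i\,d/dz$. Hence $d^2v/dz^2=0$.

(3) The space $\mathcal T$ does not depend on $(w,b)$. If $z^2\in\mathcal T$ for a set of $(w,b)$ of positive measure, then $h_1h_2\in\mathcal T$.

Let $\pi$ denote a pole of $\rho$. By Lemma 3, the map $(y_1,y_2)$ is dominant onto $\mathbf C^2$. So for almost all biases there is a complex point at which $y_1=y_2=\pi$, $dy_1\wedge dy_2\ne0$, all the $T(y_i)$ are holomorphic, and no other $y_j$ is a pole of $\rho$.

Expand in Laurent series in $y_1-\pi$ and $y_2-\pi$ at this point. No element of $\mathcal T$ has a term with both exponents negative, but $h_1h_2$ does. **Q.E.D.**

**Lemma 5** *Let $\rho$ be rational and let $\pi$ be a pole, necessarily nonreal. For almost every $\theta$, each hidden unit has the form $z=A/B$, with coprime forms $A,B$ in homogeneous coordinates for $x$ whose coefficients are locally analytic in $\theta$. The form $A-\pi B$ is squarefree. Every $v\in T(z)$ that vanishes along it is a real multiple of $(z-\pi)(z-\bar\pi)$.*

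**[Proof]** Cancel common factors over $\mathbf R(\theta)$. The resulting forms, of degree $d$ say, remain coprime outside an algebraic set of parameters. Varying the bias and using Proposition 2(1) makes $A-\pi B$ squarefree.

Every $v\in T(z)$ has the form $N/B^2$ with $N$ real of degree $2d$. If $A-\pi B$ divides $N$, so does the coprime form $A-\bar\pi B$. Their product has degree $2d$, which proves the claim. **Q.E.D.**

**Lemma 6** *In any architecture, the following holds for almost every $\theta$. Let $z_1,\dots,z_n$ be the units of a hidden layer, and let $a_k\in\mathbf R$ and $v_k\in T(z_k)$. If*
$$\sum_k\big(a_k\rho(z_k)+v_k\rho'(z_k)\big)=\mathrm{const},\tag{9}$$
*then all $a_k$ and $v_k$ are zero.*

**[Proof]** There are four cases.

**Case (1): $1,\rho,\rho'$ are independent over $\mathbf R(t)$.** The assertion follows at once from (G1).

**Case (2): $\rho$ is not rational and (6) holds with $r_1\ne0$.** By (G1), $v_k=-a_kp(z_k)$ with $p=1/r_1$. Suppose some $a_k\neq0$. Then $p$ is a polynomial by (G2), and $\deg p\le1$ by Lemma 4(1). By (9) and (G2), $\rho-p\rho'$ is a polynomial. This contradicts Lemma 1.

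**Case (3): $\rho$ is not rational and $\rho'$ is rational.** By (G1), all $a_k$ vanish. An algebraic function with rational derivative is rational, as one sees by taking traces. Hence $\rho$ is transcendental.

Let $l$ be the index of the layer. Its inputs $h$ are algebraically independent over $K^{l-2}$, by (G1) if $l\ge2$. By (7), each $v_k$ has degree at most one in $h$ over this field.

For almost every $\theta$, the affine forms $z_k-\pi$, where $\pi$ runs over the poles of $\rho'$, are pairwise non-proportional. So (9) forces $v_k$ to be divisible by $z_k-\pi$ for every pole. There are at least two poles, since they are nonreal and occur in conjugate pairs. Thus $v_k=0$.

**Case (4): $\rho$ is rational.** Let $\pi$ be a pole of order $m$, and write $z_k=A/B$ as in Lemma 5. For almost every bias of $z_k$, the other summands of (9) have no pole along any component of $A-\pi B=0$.

The pole of order $m+1$ in (9) must cancel, so $v_k=\kappa(z_k-\pi)(z_k-\bar\pi)$ with $\kappa$ real. The pole of order $m$ then gives
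$$a_k=\kappa m(\pi-\bar\pi).$$
The left side is real and the right side is purely imaginary, so $a_k=\kappa=0$. **Q.E.D.**

### Proof of the main theorem

**[ (A) ⇒ (B) ]** Let $\delta$ be a direction in parameter space at a generic $\theta$, with $\delta f=0$. For every unit of layer $l+1$,
$$\delta z_i^{l+1}=\sum_k\big(\delta W^{l+1}_{ik}\,\rho(z^l_k)+W^{l+1}_{ik}\,\delta z_k^l\,\rho'(z_k^l)\big)+\delta b_i^{l+1}.\tag{10}$$
By Lemma 6, $\delta z^{l+1}=0$ implies $\delta W^{l+1}=0$, $\delta b^{l+1}=0$ and $\delta z^l=0$. Descending from the output, we reach $\delta z^1=0$, and hence $\delta=0$.

**[ (A) ⇒ (C) ]** We use induction on $D$, for all output dimensions. The case $D=0$ of affine maps is trivial.

The singular parameters form a null set, and point evaluations give local coordinates near each regular parameter. Since smooth maps $\mathbf R^P\to\mathbf R^P$ preserve null sets, almost no $\theta$ shares its map with a singular parameter.

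Next consider two regular parameters with the same map. Choose $P$ linear combinations of point evaluations that are coordinates near both. Matching these coordinates defines an analytic diffeomorphism $\varphi:U\to\tilde U$ between neighborhoods, with $U$ a box. Every pair in $U\times\tilde U$ with equal maps lies on the graph of $\varphi$, and countably many such graphs cover all regular pairs with equal maps. The identity
$$f(\cdot;\theta)=f(\cdot;\varphi(\theta))\tag{11}$$
holds either on a null set or on all of $U$. It therefore suffices to assume (11) on $U$ and to prove that $\tilde\theta=\varphi(\theta)$ is equivalent to $\theta$ for almost every $\theta\in U$.

We regard $\theta$ and $\tilde\theta$ as two coordinate systems on $U$. Both are generic almost everywhere. Write the last hidden layer and the first output as
$$z_k=w_k\cdot h+b_k,\qquad f^1=\sum_kc_k\rho(z_k)+c_0,$$
and let $\psi$ denote the parameters that determine $h$. Tildes mark the corresponding objects for $\tilde\theta$.

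**Step 1.** *Let $\xi=\partial/\partial c_k$. For each unit $\tilde z$ of the last hidden layer, $\xi\tilde z\in\operatorname{span}(1,\tilde z)$. Moreover, $\xi\tilde z=0$ unless $\rho$ is entire.*

By continuity, it suffices to prove this on a dense set. Move along the line $c_k+s$. Every $\theta$-derivative of $f$ is affine in $s$. By the chain rule, each $\tilde\theta$-derivative of $f$ therefore stays in a fixed finite-dimensional space.

Write $Z(s)$ for $\tilde z$ along the line, and put $z=Z(0)$ and $v=Z'(0)$. In particular, each of the families
$$B_j(s)=\rho^{(j)}(Z(s))\quad(j\ge0),\qquad C(s)=Z(s)\rho'(Z(s))\tag{12}$$
has a finite-dimensional span. We distinguish three cases.

*(i) $\rho$ is transcendental.* Let $\Omega=\tilde K^{D-1}\mathcal A(z)$. The Taylor coefficients in $s$ of the families (12) lie in $\Omega$. Since the spans are finite-dimensional, so do their values, and hence $Z(s)=C(s)/B_1(s)\in\Omega$.

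Let $\partial$ be a derivation of $\Omega$ over $\mathcal A(z)$, acting coefficientwise on $\Omega[[s]]$. The expansion
$$B_j=\sum_i\rho^{(j+i)}(z)(Z-z)^i/i!$$
gives $\partial B_j=B_{j+1}\partial Z$, that is,
$$B_1^2\,\partial B_j=B_{j+1}(B_1\,\partial C-C\,\partial B_1).\tag{13}$$
Both sides are analytic in $s$ with values in a finite-dimensional space. So (13) holds for each small real $s$, and
$$\partial\rho^{(j)}(Z(s))=\rho^{(j+1)}(Z(s))\,\partial Z(s).\tag{14}$$

By (14) and Proposition 1, $\rho(Z(s))$ is algebraic over $\mathcal A(z)(Z(s))$. Thus finitely many monomials $Z(s)^a\rho(Z(s))^b$ are linearly dependent over $\mathcal A(z)$.

Suppose $\partial Z(s)\ne0$ for some $\partial$, and rescale so that $\partial Z(s)=1$. Applying $\partial$ repeatedly to the dependence shows that the Wronskian of the functions $t^a\rho(t)^b$ vanishes at $t=Z(s)$. Since $Z(s)$ is nonconstant in $x$, this Wronskian vanishes identically. Then $\rho$ is algebraic, a contradiction.

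Hence $B_1\partial C-C\partial B_1=0$ for all $\partial$ and $s$, and so $\partial v=0$. By (G1) and Proposition 1, $v$ is algebraic over $\mathbf R(z)$. Lemma 4(2) gives $v=\alpha z+\beta$.

This conclusion holds throughout $U$ by continuity, so $Z(s)=u(s)z+b(s)$. Some $s$-derivative of $B_0$ at $0$, of order $m$ say, is a combination of the earlier ones. If $v\ne0$, this is a linear differential equation for $\rho$ with polynomial coefficients and leading coefficient $(\alpha t+\beta)^m$. It has no nonreal singular point, so $\rho$ is entire.

*(ii) $\rho$ is rational.* Write $z=A/B$ as in Lemma 5. The derivatives $B_0^{(j)}(0)$ have bounded pole order along $A-\pi B=0$. Along a component on which $v$ does not vanish, their most singular term is $v^j\rho^{(j)}(z)$, whose order is unbounded. Hence $v$ vanishes along every component. Lemmas 5 and 4(3) give $v=0$.

*(iii) $\rho$ is algebraic but not rational.* The extension $\mathbf C(t,\rho)/\mathbf C(t)$ is ramified over some nonreal $\pi$. Otherwise $\rho$ would extend meromorphically to $\mathbf C$ and be rational.

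We show that $\xi$ annihilates the tilde parameters of all hidden layers. If not, take a unit in the lowest layer where this fails. Along the line, its inputs $g$ and the field $K$ of the preceding layers are fixed, and the unit has the form $Y(s)=w(s)\cdot g+b(s)$.

Let $X$ be a smooth affine model of $K\otimes\mathbf C$ on which $g$ is regular. The condition $(w'(0),b'(0))\ne0$ is open. We may therefore choose the base point so that it is generic and Proposition 2(2) applies to $Y(s)=\pi$ for all small $s$. The linear disjointness of $K$ and $\mathcal A(Y(s))$ consists of countably many analytic rank conditions, so it holds for all but countably many $s$.

For these $s$, the function $Y(s)-\pi$ is a local parameter along every component of its zero set. By linear disjointness, adjoining $\rho(Y(s))$ gives an extension ramified over each of these components.

On the other hand, $\rho(Y(s))$ is the ratio of the derivatives of a suitable output with respect to an outgoing weight and the corresponding bias. Hence all the $\rho(Y(s))$ lie in one finite extension of $K$. By Proposition 2(2) and (3), only finitely many hyperplanes $\{p:w(s)\cdot p+b(s)=\pi\}$ occur.

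Since $\pi$ is nonreal, such a hyperplane determines the real pair $(w(s),b(s))$. This pair is therefore constant, a contradiction. Step 1 is proved.

**Step 2.** *The parameter $\tilde\psi$ depends only on $\psi$. After a permutation of the last hidden layer,*
$$\rho(\tilde z_k)=\alpha_k\rho(z_k)+\gamma_k,\tag{15}$$
*where $\alpha_k$ and $\gamma_k$ are analytic in $\theta$.*

Differentiating (11) in $c_k$ and using Step 1, we obtain
$$\rho(z_k)=\sum_jF_{kj}(\tilde z_j)+\text{const},\qquad F_{kj}\in\operatorname{span}(\rho,\rho',t\rho'),\tag{16}$$
with coefficients analytic in $\theta$. Unless $\rho$ is entire, each $F_{kj}$ is a multiple of $\rho$. Let $S_k$ be the set of $j$ for which $F_{kj}$ does not vanish identically on $U$. It is nonempty.

Let $\eta$ be a $\theta$-coordinate vector field belonging either to the output layer or to $(w_m,b_m)$ with $m\ne k$. Since $\eta z_k=0$,
$$\sum_j\big(F_{kj}'(\tilde z_j)\,\eta\tilde z_j+(\eta F_{kj})(\tilde z_j)\big)=\text{const}.\tag{17}$$
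We claim that $\eta\tilde z_j\in\operatorname{span}(1,\tilde z_j)$ for $j\in S_k$. It suffices to check this at generic points where $F_{kj}\ne0$.

If $\rho$ is not entire, the claim follows from Lemma 6. If $\rho$ is entire, then $F'_{kj}$ is entire and, by Lemma 1, not a polynomial. So we can choose $\ell$ with $\ell(1)=0$ and $\ell(F'_{kj})=1$. Applying $\ell_{\tilde z_j}$ to (17) gives $\eta\tilde z_j\in\mathbf R(\tilde z_j)$, and Lemma 4(2) proves the claim.

Now apply (B) to the smaller network whose output is $\tilde z_j$. It shows that $\eta\tilde\psi=0$ and that $\eta\tilde w_j$ is parallel to $\tilde w_j$.

Since $n_D\ge2$, every coordinate field outside $\psi$ occurs as $\eta$ for some $k$. So $\tilde\psi$ depends only on $\psi$. For fixed $\psi$, the map $\varphi$ is then a local diffeomorphism in the remaining coordinates.

For $j\in S_k$, the direction of $\tilde w_j$ depends only on $(\psi,w_k,b_k)$. If $j$ belonged to two of the sets $S_k$, this direction would be constant for fixed $\psi$. That is impossible because $n_{D-1}\ge2$. The $n_D$ nonempty sets $S_k$ are therefore disjoint, and we may relabel so that $S_k=\{k\}$.

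Substituting (16) into (11) shows that $\sum_k(c_kF_{kk}-\tilde c_k\rho)(\tilde z_k)$ is constant. By (G2) and Lemma 1, $c_kF_{kk}=\tilde c_k\rho$. This proves (15).

**Step 3.** *We have $\tilde z_k\in\operatorname{span}(1,z_k)$.*

Fix a generic $\psi$, so that $h$ and $\tilde h$ are fixed, and omit the index $k$. By (15), $dz\wedge d\tilde z=0$. Lemma 3 shows that if we shift or rescale one of $z,\tilde z$, the other is also only shifted and rescaled.

Let $g,\tilde g$ be these two units at a generic point. Locally in $x$ we have $\tilde g=\Phi(g)$, with $\Phi$ analytic near some $t_0$ and $\Phi'\ne0$. For $(u,b)$ near $(1,0)$, equation (15) becomes
$$\rho(\tilde u\Phi(t)+\tilde b)=\alpha\rho(ut+b)+\gamma.\tag{18}$$

The functions on the right of (18) form a four-dimensional manifold, by Lemma 1. Its tangent space is
$$\mathcal V_{u,b}=\operatorname{span}\{1,\ \rho(ut+b),\ \rho'(ut+b),\ t\rho'(ut+b)\}.$$
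Let $\mathfrak s$ be the space of analytic germs $\chi(t)\,d/dt$ at $t_0$ such that $\chi(t)\rho'(ut+b)\in\mathcal V_{u,b}$ for all $(u,b)$ near $(1,0)$. These operators act as vector fields on the manifold, so $\mathfrak s$ is a Lie algebra. Its dimension is at most four, and it contains the affine vector fields.

We follow Lie's classical argument. Invariance under brackets with $(t-t_0)\,d/dt$ shows that $\mathfrak s$ is spanned by monomials in $t-t_0$. A monomial of degree at least three would generate, together with $d/dt$, monomials of every degree. Hence $\mathfrak s$ lies in the algebra $\mathfrak{sl}_2$ of fields of degree at most two.

Differentiating (15) along shifts and rescalings of $\tilde z$ shows that $\rho'(\tilde u\Phi+\tilde b)$ and $\Phi\,\rho'(\tilde u\Phi+\tilde b)$ belong to $\mathcal V_{u,b}$. Together with the $t$-derivative of (18), this gives
$$X_0=\frac1{\Phi'}\frac d{dt}\in\mathfrak s,\qquad X_1=\frac{\Phi}{\Phi'}\frac d{dt}\in\mathfrak s.$$
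Since $[X_0,X_1]=X_0$, the field $X_0$ is nilpotent in $\mathfrak{sl}_2$. So $1/\Phi'$ is a constant or a multiple of $(t-t_1)^2$. Either $\Phi$ is affine, or
$$\frac1{w\cdot h-\tau}\in\operatorname{span}(1,\tilde h)\quad\text{for some }\tau\in\mathbf R.\tag{19}$$

It remains to show that (19) holds only for a null set of $w$. Let $X$ be the complex Zariski closure of $h(\mathbf R^L)$. It is irreducible, and its dimension is at least two by Lemma 3.

Finitely many of the functions in (19) span all of them. Clearing denominators shows that each corresponding section $X\cap\{w\cdot p=\tau\}$ lies in one fixed hypersurface of $X$. For almost every $w$, the section is nonempty by Proposition 2(4), so it contains a component of that hypersurface. These components are finite in number and have positive dimension. The form $w\cdot p$ is constant on one of them only for a null set of $w$. Step 3 is proved.

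We now have $\tilde z_k=\mu_kz_k+\nu_k$, and (15) says that $(\mu_k,\nu_k,\alpha_k,\gamma_k)$ is a symmetry of $\rho$. After replacing $\tilde\theta$ by an equivalent parameter, we may assume that $\tilde z^D=z^D$.

The induction hypothesis, applied to the network with output $z^D$, identifies the first $D$ layers up to equivalence. The output layers then agree, because $1,\rho(z_1),\dots,\rho(z_{n_D})$ are independent. Countability was shown in Section 2.3.

**[ (B) ⇒ (A) and (C) ⇒ (A) ]** Let $\rho=p+ae^{\lambda t}$ with $\deg p\le d$. For $\kappa\in\mathbf R^{n_1}$, take the direction
$$\delta b_i^1=\kappa_i,\qquad \delta W^2_{ki}=-\lambda\kappa_iW^2_{ki},$$
with all other components zero. Then
$$\delta z_k^2=\sum_i\kappa_iW^2_{ki}\,(p'-\lambda p)(z_i^1)\tag{20}$$
is a polynomial in $x$ of degree at most $d$. If $n_1>n_2\binom{L+d}d$, some $\kappa\ne0$ makes all these polynomials vanish. Every parameter is then singular, and (B) fails.

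Such an architecture can be chosen thick. Near a parameter where the derivative of $\theta\mapsto f(\cdot;\theta)$ has maximal rank, finitely many evaluations determine its kernel. The constant rank theorem then gives fibers of positive dimension through every point of an open set. So (C) fails as well, and the main theorem is proved. **Q.E.D.**

## 5 CONCLUSION

Among real analytic activations on $\mathbf R$, only a polynomial plus a single exponential can prevent the information matrix from being regular almost everywhere. For every other such activation, almost every fully connected network is regular and cannot be realized with fewer parameters. If its input and hidden layers have at least two units each, it is also identifiable within its architecture, up to permutations and the symmetries of the activation.

The theorem does not describe the null set on which regularity fails. This set depends on the activation and, as Fukumizu's example shows, may contain minimal networks. Our proofs also leave open the classification for non-analytic activations, and global identifiability when the input layer or a hidden layer has a single unit.

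## REFERENCES

- Ax, J. (1971). On Schanuel's conjectures. *Annals of Mathematics*, **93**, 252-268.
- Chiantini, L., & Ciliberto, C. (2002). Weakly defective varieties. *Transactions of the American Mathematical Society*, **354**, 151-178.
- Fefferman, C. (1994). Reconstructing a neural net from its output. *Revista Matemática Iberoamericana*, **10**, 507-555.
- Fukumizu, K. (1996). A regularity condition of the information matrix of a multilayer perceptron network. *Neural Networks*, **9**, 871-879.
- Grillo, M., & Montúfar, G. (2026). Most ReLU networks admit identifiable parameters. arXiv:2605.03601.
- Grohs, P., & Trödler, M. (2026). Full rank and stable sampling of tanh networks. arXiv:2611.25867.
- Harris, J. (1992). *Algebraic Geometry: A First Course*. Springer.
- Kohn, K., Marchetti, G. L., Massarenti, A., & Mella, M. (2026). Linear independence of polynomial compositions and identifiability of deep neural networks. arXiv:2608.27113.
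- Lang, S. (2002). *Algebra* (3rd ed.). Springer.
- Madden, L., & Thrampoulidis, C. (2024). Memory capacity of two layer neural networks with smooth activations. *SIAM Journal on Mathematics of Data Science*, **6**.
- Marcotte, S., Gribonval, R., & Peyré, G. (2023). Abide by the law and follow the flow: Conservation laws for gradient flows. *Advances in Neural Information Processing Systems*, **36**.
- Shafarevich, I. R. (2013). *Basic Algebraic Geometry 1* (3rd ed.). Springer.
- Sussmann, H. J. (1992). Uniqueness of the weights for minimal feedforward nets with a given input-output map. *Neural Networks*, **5**, 589-593.
- Vlačić, V., & Bölcskei, H. (2021). Affine symmetries and neural network identifiability. *Advances in Mathematics*, **376**, 107485.
- Vlačić, V., & Bölcskei, H. (2022). Neural network identifiability for a family of sigmoidal nonlinearities. *Constructive Approximation*, **55**, 173-224.
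- Zhang, L. (2024). Linear independence of generalized neurons and related functions. arXiv:2410.03693.
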